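\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\stmt}[1]{\vspace{2ex}\noindent\textbf{#1.}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When Is Global Free Trade Inevitable?\\ Open Access and Exclusive Majorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an infinite-horizon game in which $n$ patient countries form overlapping and irreversible free trade agreements (FTAs) without transfers. An FTA is open if any country can join it without consent. Consider the symmetric competing importers model of Okada and Shirata (2021), with at most one open FTA at the start and with closed FTAs permitted. We show that (i) every subgame perfect equilibrium reaches global free trade if and only if there is no strict majority of countries outside the open FTA each of which has a tariff with the remaining minority, (ii) the critical mass of an open FTA is exactly half of the countries, and (iii) starting from no FTA, every network without a free trade area of half of the countries can persist forever. We further show, for asymmetric competitive economies with quasi-linear preferences and separable markets, that every Nash equilibrium yields the free trade outcome once each country belongs to some open FTA.
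\end{abstract}

\section{Introduction}

Bhagwati (1993) asked whether preferential agreements keep expanding until trade is free, or leave the world fragmented. This dynamic time-path question involves many countries, which belong to several free trade agreements (FTAs) at once and foresee that one agreement provokes others. These features have proved hard to analyze together. Forward-looking games of FTA formation usually have three countries. Models with many countries usually rule out overlapping agreements, or replace the process by a stability concept.

The gap matters for the debate on open regionalism (Bergsten 1997). Okada and Shirata (2021) show in an $n$-country competing importers model that an FTA stops short of global free trade if accession needs the members' consent, and becomes global if it does not. They recommend that the World Trade Organization (WTO) require open access. In their game, however, only one FTA can form and each country applies once. Their numerical example shows that excluded countries want a second FTA, and that members of the two FTAs then have a short-run gain from bilateral agreements. They also point out that pairwise stability misses the foresight which is important in such a process.

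This paper determines the initial networks from which the process must end in global free trade. We keep their economy, with any $n\ge3$ and any degree of comparative advantage. In every period any group of countries can conclude an FTA, any country can join an \emph{open} FTA without consent, and every pair of countries then has a bilateral meeting. Agreements are irreversible and there are no transfers. We say that global free trade is \emph{inevitable} if patient countries reach it, in bounded expected time, in every subgame perfect equilibrium.

Our main result is a necessary and sufficient condition. Take any network of FTAs, at most one of which is open, and suppose that new FTAs may be closed. An \emph{exclusive majority} is a group of more than half of the countries, all outside the open FTA, each of which still has a tariff with some country outside the group. Global free trade is inevitable if and only if no exclusive majority exists. If one exists, there is a Markov perfect equilibrium in which it blocks global free trade forever, although every missing bilateral FTA would immediately benefit both parties.

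It follows that an open FTA has a critical mass. If it contains at least half of the countries, it leads to global free trade whatever other agreements are in force. If it is smaller and is the only FTA, the outsiders can form a rival bloc and boycott it permanently. When the game starts from no FTA, we obtain a folk theorem which covers almost every network for large $n$.

Two further results concern asymmetric countries. When countries differ in size and apply a common exogenous tariff, an open FTA covering half of the world economy is sufficient. This share is sharp as the tariff becomes small, provided that no country exceeds a third of the world. Finally, consider any competitive economy with quasi-linear preferences and separable markets. If every country belongs to some open FTA, every Nash equilibrium yields the free trade outcome from the first period, for every discount factor. If a country with no FTA is always worse off than under global free trade, then requiring all FTAs to be open makes that outcome inevitable from any network.

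The closest works besides Okada and Shirata (2021) are Missios et al.\ (2016) and Lake (2017), both with three countries. The former identify the incentive of two countries to exclude the third. The latter shows that an insider may refuse a profitable FTA for fear of the agreements that would follow, and our blocking equilibrium builds on this mechanism. Mukunoki and Tachi (2006), Aghion et al.\ (2007) and Seidmann (2009) study other three-country processes. With $n$ countries, Yi (1996) studies open customs unions, Goyal and Joshi (2006) and Furusawa and Konishi (2007) study pairwise stability, and Zhang et al.\ (2013) study farsighted stability. The idea that one accession triggers others is the domino theory of Baldwin (1995). To our knowledge, none of these works characterizes the $n$-country networks from which all equilibria reach free trade.

Section~2 describes the economy and Section~3 the game. Section~4 contains the characterization, and Section~5 treats asymmetric countries. Section~6 gives an example, Section~7 compares the results with earlier work, and Section~8 concludes. All proofs are in the Appendices.

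\section{The Economy}

We use the economy of Okada and Shirata (2021). The set of countries is $N=\{1,\dots,n\}$ with $n\ge3$. There are a numeraire and $n$ other goods, and country $j$ is the only exporter of good $j$. At domestic price $p$, every country demands $a-p$ units of good $j$. Country $j$ supplies $(1+\lambda)p$ units and every other country supplies $p$ units, where $a,\lambda>0$. An importer's domestic price is the exporter's price plus its specific tariff. Welfare $W_i$ is the sum of consumer surplus, producer surplus and tariff revenue.

Members of an FTA have no tariffs on each other. The \emph{tariff graph} $H$ is the set of pairs $ij$ which have no FTA in common, so that $H=\emptyset$ is global free trade. Let $N_i=\{j: ij\in H\}$ be the set of $i$'s \emph{neighbors}, and let $n_i=|N_i|$ be its \emph{degree}. A country of degree zero is a \emph{hub}. A set of countries is \emph{independent} if it contains no pair of $H$, that is, if its members trade freely with each other. Put
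\[
D=2n+\lambda,\qquad \eps=\frac{4}{D^2}<\frac1{n^2},\qquad \kappa=\frac{a\lambda}{D^2},\qquad \tau(h)=\frac1{1-\eps h}.
\]

External tariffs are set non-cooperatively. By Theorem~4.1 of Okada and Shirata (2021), every country in $N_j$ imposes on country $j$ the Nash tariff
\begin{equation}\label{eq:tariff}
\frac{a\lambda}{D^2-4n_j}=\kappa\,\tau(n_j).
\end{equation}
We measure welfare by $u_i(H)=[W_i(H)-W_i(\emptyset)]/\kappa^2$. Country $i$ is a \emph{winner} at $H$ if $u_i(H)>0$, and a \emph{loser} if $u_i(H)<0$.

\stmt{Lemma 2.1} Let $g(h)=h[\tau(h)+\tau(h)^2]$. For every tariff graph $H$,
\begin{equation}\label{eq:u}
u_i(H)=\sum_{j\in N}\big[g(n_j)-g(n_i)\big]+\frac2D\,n_i^2\tau(n_i)^2-\sum_{j\in N_i}\tau(n_j)^2 .
\end{equation}

The first term adds up to zero across countries. It is a transfer, through the terms of trade, from countries facing many tariffs to countries facing few. The other terms give the change in world welfare,
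\begin{equation}\label{eq:world}
\sum_{i\in N}u_i(H)=-\sum_{j\in N}n_j\tau(n_j)^2\Big(1-\frac{2n_j}{D}\Big).
\end{equation}

\stmt{Lemma 2.2} Let $H\neq\emptyset$.
\begin{enumerate}[(i)]
\item Removing a pair $ij$ from $H$ strictly raises the welfare of $i$ and $j$, and strictly lowers that of every other country.
\item $\sum_iu_i(H)<0$, and every country with the largest degree is a loser.
\item If $n_i$ is the smallest positive degree and $2|H|\ge(n+1)n_i$, then $i$ is a winner.
\end{enumerate}

By part (i), myopic countries would sign every bilateral FTA. By part (iii), some of them may be worse off once all these agreements are signed.

\section{The FTA Formation Game}

An FTA is either \emph{open} or \emph{closed}, and it stays in force forever. A \emph{state} $(H,\cO)$ consists of the tariff graph and the list $\cO$ of open FTAs.\footnote{An FTA has at least two members. An open FTA contained in another open FTA is dropped from the list. Accessions and proposals which would not change the state are not available.} We write $O$ for the set of countries which belong to some open FTA. The game starts from a given state, and each of infinitely many periods has three stages.

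\begin{enumerate}
\item Countries take turns in a fixed order. At its turn a country passes, or joins any number of open FTAs, or proposes an FTA to a group containing itself. The other members of the group answer one by one, and the FTA forms if all accept.
\item The pairs remaining in the tariff graph meet in a fixed order. The first country says yes or no. After a yes, the second does the same. Two yeses create a bilateral FTA.
\item Markets open under the tariffs \eqref{eq:tariff}, and each country $i$ receives $u_i$.
\end{enumerate}

Accession to a closed FTA is a special case of a proposal. We consider three rules for new agreements. Under the \emph{consent rule} they are all closed. Under the \emph{voluntary rule} a proposer in stage~1 specifies whether the FTA is open, and the FTAs of stage~2 are closed. Under the \emph{mandatory rule} they are all open.

Information is perfect, and countries maximize expected discounted welfare with a discount factor $\delta\in(0,1)$. A subgame perfect equilibrium (SPE) may use mixed and history-dependent strategies. It is a Markov perfect equilibrium (MPE) if actions depend only on the state, the position within the period and the pending proposal.

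We say that \emph{global free trade is inevitable} from a state if there are $\bar\delta<1$ and $K<\infty$ such that, for every $\delta>\bar\delta$ and every SPE, the expected number of periods with $u(H)\ne0$ is at most $K$. In the economy of Section~2 the vector $u(H)$ is zero only if $H=\emptyset$, so all tariffs then disappear with probability one.

The next two lemmas hold for any payoffs $u$ with $u(\emptyset)=0$. We say that \emph{bilateral FTAs pay} if removing a pair from a tariff graph always strictly benefits its two members. A state $(F,\cO)$ is \emph{vulnerable} if some loser at $F$ has a neighbor which is a loser or belongs to $O$.

\stmt{Lemma 3.1} Under any of the three rules, suppose that every state $(F,\cO)$ with $u(F)\ne0$ which can be reached from the initial state is vulnerable.
\begin{enumerate}[(i)]
\item Global free trade is inevitable.
\item If bilateral FTAs pay and $u(F)\ne0$ for all $F\neq\emptyset$, then for every $\delta$ every pure MPE reaches global free trade in the first period.
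\end{enumerate}

At a vulnerable state, countries which prefer free trade can remove one more tariff without anyone else's help. If this is also true at all later states, they know that their step will be followed by the others, and no threat can deter them.

For the opposite case, call a country \emph{pivotal} at $F$ if it has a neighbor which is not a winner at $F$. The graph $F$ is \emph{locked} given $O$ if every pivotal country is a winner at $F$ and lies outside $O$.

\stmt{Lemma 3.2} Suppose that bilateral FTAs pay and that the consent rule or the voluntary rule applies. Let $(H,\cO)$ be the initial state, and let $F\subseteq H$ be locked given $O$. For all $\delta$ close to one, there is a pure MPE $\sigma^F$ in which every period ends with the tariff graph $F$.
\vspace{2ex}

In $\sigma^F$ every tariff is defended by a winner, which expects that its removal would lead to global free trade. The empty graph is locked, so global free trade is always one equilibrium outcome. The question is when it is the only one.

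\section{The Critical Mass}

Throughout this section the economy is that of Section~2, and the consent rule or the voluntary rule applies.

Consider a state with tariff graph $H$ and at most one open FTA. Let $B$ be its membership, with $B=\emptyset$ if there is none. A set $A\subseteq N\setminus B$ is an \emph{exclusive majority} if $|A|>n/2$ and every member of $A$ has a neighbor outside $A$.

\stmt{Theorem 4.1} Let the initial state have at most one open FTA. Global free trade is inevitable if and only if there is no exclusive majority. More precisely:
\begin{enumerate}[(i)]
\item If there is no exclusive majority, global free trade is inevitable, and for every $\delta$ every pure MPE reaches it in the first period.
\item If $A$ is an exclusive majority, then for all $\delta$ close to one there is a pure MPE which never reaches global free trade, and in which all members of $A$ are winners in every period.
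\end{enumerate}

The condition does not involve $a$ or $\lambda$. For part (ii), each member of $A$ keeps its tariffs with one outsider and liberalizes with everyone else. It pays for one tariff on its exports, but it shares in the lower world prices caused by all the remaining tariffs. This is profitable when more than $n/2$ pairs remain. Part (i) says that no other arrangement of tariffs succeeds where this one fails. If a state is not vulnerable, we find a set of non-losers outside $B$ which meets every remaining pair. Without an exclusive majority this set is so small that one of its members must face too many tariffs, and is a loser after all.

When $B=\emptyset$, the complement of an exclusive majority is a dominating set of $H$. Thus global free trade is inevitable if and only if the domination number of the tariff graph is at least $n/2$. This is a demanding condition. If no country is a hub, a maximal independent set and its complement are both dominating (Ore 1962), so the condition always fails for odd $n$. An open FTA has much more force.

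\stmt{Theorem 4.2} Let $B$ be an open FTA in the initial state.
\begin{enumerate}[(i)]
\item If $|B|\ge n/2$, global free trade is inevitable, whatever other open or closed FTAs are in force.
\item If $|B|<n/2$ and there is no other FTA, then for all $\delta$ close to one there is a pure MPE in which the outsiders at once remove all tariffs among themselves, and all tariffs between $B$ and the outsiders remain forever.
\end{enumerate}

The change at the threshold is abrupt. Just below it, about half of all pairs of countries can keep their tariffs permanently. At the threshold, none can. The boycott can also be worse for the world than having no FTA. Fix $\lambda$ and let $|B|/n\to\beta\in(0,1/2)$. By \eqref{eq:world}, the world loss is asymptotic to $\beta(1-\beta)n^2$ with two blocs, and to $(1+\lambda/2)n$ with no FTA.

We next ask where the process can stop when it starts from no FTA.

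\stmt{Theorem 4.3} Suppose that initially there is no FTA. Let $H$ be any tariff graph whose independent sets all have fewer than $n/2$ members. For all $\delta$ close to one, there is a pure SPE in which every period ends with the tariff graph $H$.
\vspace{2ex}

A country which takes a new initiative is left outside an exclusive majority, and the others liberalize around it.\footnote{Punishing the proposer and rewarding the rejector is familiar from Shaked's analysis of multilateral bargaining; see Osborne and Rubinstein (1990, Section~3.13).} The theorem covers all but a fraction $2^{\,n-\binom{\lceil n/2\rceil}{2}}$ of the networks, and this fraction tends to zero. It includes permanent absence of FTAs, although any country can propose the global FTA and all would gain from it.

These punishments depend on history. In Markov equilibria, the mere right to found an open FTA restricts the outcome.

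\stmt{Theorem 4.4} Under the voluntary rule, for all $\delta$ close to one and every initial state, every MPE settles with probability one at a tariff graph with fewer than $n/2$ losers.
\vspace{2ex}

A global FTA needs unanimity. Yet any half of the countries which prefer it to a permanent status quo can bring it about, by founding an open FTA among themselves.

\section{Asymmetric Countries}

We now keep the game of Section~3 and change the economy of stage~3. In this section $u_i(H)=W_i(H)-W_i(\emptyset)$.

\subsection{Unequal Sizes}

Let country $i$ have size $s_i>0$, write $s(S)=\sum_{i\in S}s_i$, and let $s(N)=1$. Country $i$ demands $s_is_j(a-p)$ units of good $j$. It supplies $s_is_jp$ units if $i\ne j$, and the sole exporter $j$ supplies $s_j(s_j+\mu)p$ units, where $\mu>0$. With equal sizes and $\mu=\lambda/n$, these are the markets of Section~2 up to scale. Put $m=a\mu/(2+\mu)$. Countries without a common FTA apply an exogenous tariff $t\in(0,m/2)$ to each other. The upper bound keeps all imports positive.

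\stmt{Theorem 5.1} In this economy, let $B$ be an open FTA in the initial state, and let the consent rule or the voluntary rule apply.
\begin{enumerate}[(i)]
\item If $s(B)\ge1/2$, global free trade is inevitable, whatever other FTAs are in force.
\item If there is no other FTA, $s_i\le1/3$ for all $i$, and
\[
s(B)\le\frac12-\frac{(2+\mu)t}{4m},
\]
then the boycott of Theorem~4.2(ii) is a pure MPE outcome for all $\delta$ close to one.
\end{enumerate}

Thus the critical mass is measured by economic size. A few large countries can reach it.

\subsection{General Trade Patterns}

A \emph{separable economy} has a numeraire and finitely many other goods. Utility is quasi-linear and additively separable, with differentiable and strictly concave components. Each good is produced from the numeraire at a differentiable and strictly convex cost. These functions may differ across countries and goods. We assume that there is a free trade equilibrium with positive world output of each good.

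Tariffs are specific and apply by origin. For a given good, let $t_{kj}\ge0$ be $k$'s tariff on $j$'s output, which is zero if $k=j$ or if the two have an FTA. In a market equilibrium, consumption is optimal at consumer prices $p_k$, output is optimal at producer prices $\pi_j$, all output is delivered to consumers, and
\begin{equation}\label{eq:arb}
p_k\le\pi_j+t_{kj},\quad\text{with equality if $k$ buys from $j$.}
\end{equation}
For each tariff graph we fix arbitrary external tariffs and a market equilibrium. The tariffs need not be optimal.

\stmt{Lemma 5.1} In every separable economy, and in the economy of Section~2, (i) $u_i(H)\ge0$ if $i$ is a hub, and (ii) $\sum_iu_i(H)<0$ unless $u(H)=0$, in which case consumption and output are those of global free trade.
\vspace{2ex}

The advantage of a hub is a familiar theme (Wonnacott 1996). Open access turns it into a payoff which a country can secure by itself.

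\stmt{Theorem 5.2} Consider a separable economy or the economy of Section~2.
\begin{enumerate}[(i)]
\item Suppose that every country initially belongs to some open FTA. Under any rule and for every $\delta$, every Nash equilibrium gives $u(H)=0$ in every period with probability one.
\item Suppose that a country with no FTA is a loser at every tariff graph. Under the mandatory rule, global free trade is inevitable from every state in which all existing FTAs are open.
\end{enumerate}

In part (i), each country can secure its free trade welfare by joining all open FTAs. These guarantees exhaust the maximal world welfare, so they determine the outcome. No country is assumed to gain from free trade. The additional assumption in part (ii) ensures that no country prefers to stay out of all agreements. It holds in the economy of Section~2 by Lemma~2.2(ii).

\section{A Numerical Example}

We take the parameters $(n,a,\lambda)=(8,12,36)$ of Okada and Shirata (2021). Welfare under global free trade is $487.385$. Table~1 gives welfare when an open FTA $B$ faces a bloc of all the outsiders.

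\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$|B|$ & Member of $B$ & Outsider & Global free trade inevitable\\
\midrule
2 & 486.019 & 487.752 & no\\
3 & 486.761 & 487.628 & no\\
4 & 487.297 & 487.297 & yes\\
5 & 487.628 & 486.761 & yes\\
\bottomrule
\end{tabular}
\caption{Welfare with an open bloc $B$ and a closed bloc of outsiders.}
\end{table}

Okada and Shirata observe that the regime with blocs of five and three countries is not pairwise stable. We find that patient countries can maintain it forever, even if the smaller bloc is open. They cannot if the larger bloc is open.

The members counted in Theorem~4.2(i) must belong to the same open FTA. Let $H=\{12,13,14,56,78\}$, and let the open FTAs be $\{1,5,7\}$ and $\{1,6,8\}$. By Lemma~2.2, country 1 is a loser and all others are winners. The pivotal countries are 2, 3 and 4, so $H$ is locked. It can persist although five of the eight countries belong to open FTAs. This also shows why Theorem~4.1 allows only one open FTA at the start.

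\section{Discussion}

\subsection{Open Regionalism}

Theorem~4.7 of Okada and Shirata (2021) states that an open FTA becomes global however small it is at first. Our Theorem~4.2 shows that this conclusion depends on outsiders having no alternative. If they can sign closed FTAs, the guarantee holds only from half of the countries upward. Their policy recommendation is nevertheless confirmed. By Theorem~5.2, a requirement that \emph{all} FTAs be open works with overlapping agreements and foresight, and well beyond the symmetric linear model.

They also find that, for large $n$, members with a veto stop their FTA at about $n/2$ countries. This is close to the size at which a commitment to open access would make global free trade inevitable.

\subsection{Stability and Other Dynamic Models}

By Lemma~2.2(i), global free trade is the only pairwise stable network, as in the symmetric case of Furusawa and Konishi (2007). Theorem~4.3 shows how little this implies for patient countries. Zhang et al.\ (2013) find, in an oligopoly model, that global free trade is one of several farsightedly stable sets. Their concept asks whether improving paths exist, whereas inevitability concerns all equilibria of an explicit game.

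Dutta et al.\ (2005) and Song and van der Schaar (2015) study forward-looking network formation when links can be severed. The latter prove a folk theorem in which severance is the punishment. Our punishments can use only tariffs which have not yet been removed. They run out as liberalization proceeds, and Theorem~4.1 locates the point at which they do. Heitzig (2026) studies arrival at the grand coalition with transfers and terminable agreements.

\subsection{The Role of the Assumptions}

All our results assume that agreements, including a promise of open access, are binding forever. Lemma~3.1(i) and Theorem~5.2 do not use stage~2. Hence the sufficient conditions for inevitability remain valid if that stage is deleted. The blocking equilibria do use the fact that every period ends with bilateral meetings, and we do not claim them for every protocol. They show that free trade can fail, not that it must. The threshold of one half is established for the two linear economies only.

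\section{Conclusion}

In the symmetric competing importers model with irreversible FTAs, at most one of them initially open, patient countries can stop short of global free trade exactly when an exclusive majority exists. While closed FTAs are permitted, a single open FTA removes this possibility in every network if and only if it contains at least half of the countries. A WTO rule that all FTAs be open removes the need for a critical mass. Customs unions and the right to withdraw from an agreement are left for future work.

\newpage
\section*{Appendices}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Lemma 2.1}

Consider a good whose exporter has degree $h$. Write $\tau=\tau(h)$, $t=\kappa\tau$ and $y=h\tau$. Then $\tau=1+\eps y$ and
\[
g(h)=(\tau^2-1)/\eps=2y+\eps y^2 .
\]
Market clearing gives the world price $p=(na-2ht)/D$. By \eqref{eq:tariff}, $a-2p=(a\lambda+4ht)/D=Dt$. Thus an FTA partner of the exporter imports $Dt$, and a neighbor imports $(D-2)t$.

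Relative to autarky, importing $z$ units yields $z^2/4$ plus tariff revenue. This is $D^2t^2/4=\kappa^2\tau^2/\eps$ for a partner, and $D^2t^2/4-t^2$ for a neighbor. The good therefore contributes $g(h)$ to a partner's $u_i$, and $g(h)-\tau^2$ to a neighbor's.

The exporter sells
\[
X=[(n-1)D-2h]t=\kappa\big[(n-1)D-2(2+\lambda)y/D\big],
\]
and gains $X^2/[2(2+\lambda)]$ relative to autarky. The contribution to its $u_i$ is
\begin{equation}\label{eq:exp}
-2(n-1)y+\tfrac12(2+\lambda)\eps y^2=-(n-1)g(h)+\frac2Dy^2 .
\end{equation}
Summing over goods gives \eqref{eq:u}. Q.E.D.

\section{Proof of Lemma 2.2}

Both $g$ and $g-\tau^2=(1/\eps-1)\tau^2-1/\eps$ are strictly increasing in $h$. We also use
\begin{equation}\label{eq:dtau}
\tau(h)-\tau(h')=\eps(h-h')\tau(h)\tau(h').
\end{equation}

\noindent\textbf{Part (i)}: Removing $ij$ lowers $n_i$ and $n_j$ by one. By monotonicity, a third country loses on goods $i$ and $j$.

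Consider country $i$ as an exporter. By \eqref{eq:dtau}, $y=(\tau-1)/\eps$ falls by $\tau(n_i)\tau(n_i-1)\ge1$. Since $D=2(n-1)+(2+\lambda)$, we have $D^2-4h>4(n-1)(2+\lambda)$ for $h\le n-1$. Hence $(2+\lambda)\eps y=4h(2+\lambda)/(D^2-4h)<1$. The left side of \eqref{eq:exp} thus has slope below $-(2n-3)$ in $y$, and $i$ gains more than $3$ on good $i$.

On good $j$, put $\tau=\tau(n_j)$ and $\tau'=\tau(n_j-1)$. Country $i$ loses
\[
g(n_j)-\tau^2-g(n_j-1)=\tau\tau'(\tau+\tau')-\tau^2<2\tau^3-\tau^2 .
\]
Since $\eps n_j<(n-1)/n^2\le2/9$, we have $1\le\tau<9/7$, and the loss is below $891/343<3$. So $i$ gains, and likewise $j$.

\noindent\textbf{Part (ii)}: The first claim follows from \eqref{eq:world} and $2n_j<D$. Let $i$ have the largest degree $h\ge1$. Replacing every $n_j$ by $h$ in \eqref{eq:u} does not lower it, by monotonicity. Hence $u_i\le h\tau(h)^2(2h/D-1)<0$.

\noindent\textbf{Part (iii)}: Let $h=n_i$ and $\tau=\tau(h)$. Put $n_j'=n_j-1$ for $j\in N_i$, and $n_j'=n_j$ otherwise. All $n_j'$ are nonnegative, and $\tau(n_j)\ge\tau$ whenever $n_j>0$. From \eqref{eq:u},
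\begin{align*}
u_i&>\sum_j\big[n_j\tau(n_j)+n_j'\tau(n_j)^2\big]-ng(h)\\
&\ge\tau\,(2|H|-nh)+\tau^2\big(2|H|-(n+1)h\big)>0 .
\end{align*}
Q.E.D.

\section{Proof of Lemma 3.1}

\noindent\textbf{Part (i)}: We may assume that $u$ is not identically zero. Let $\bar u$ and $\eta$ be the largest and smallest nonzero values of $|u_k(F)|$ over all $k$ and $F$. Fix $\delta$ and an SPE. For a history $x$ with current graph $F$, let $V_k(x)$ be $k$'s continuation payoff. Let $R(x)$ be the expected discounted number of periods, from the current one on, which end with the graph $F$. Both are discounted to the current period.

We claim that there are constants $C_e$, depending only on $e$, $\bar u$ and $\eta$, such that $R(x)\le C_e$ whenever $|F|=e$ and $u(F)\ne0$. Assume this below $e$, and put $c=\bar u(C_1+\dots+C_{e-1})$, with $c=0$ for $e=1$. A play visits at most one graph of each size. Hence every country gets at least $-c$ once the graph is smaller than $F$, and at every history $x$ with graph $F$,
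\begin{equation}\label{eq:VR}
|V_k(x)-R(x)u_k(F)|\le c\quad\text{for all }k .
\end{equation}

At $x$ there is a loser $i$ with a neighbor $j$ which is a loser or belongs to $O$. This remains true while the graph is $F$, because $O$ never shrinks. Let $x'$ be a history at $i$'s next turn in stage~1 at which the graph is still $F$.

If $j\in O$, country $i$ can reduce the graph by joining an open FTA containing $j$. Thus $V_i(x')\ge-c$, and \eqref{eq:VR} gives $R(x')\le2c/\eta$.

If $j$ is a loser, let $x''$ be the history after $i$ proposes $\{i,j\}$. Country $j$ can accept, so $V_j(x'')\ge-c$ and $R(x'')\le2c/\eta$. Then
\[
V_i(x')\ge V_i(x'')\ge-2c\bar u/\eta-c ,
\]
and \eqref{eq:VR} gives $R(x')\le2c(1+\bar u/\eta)/\eta$.

At most one period ends between $x$ and $x'$. The claim follows with $C_e=1+2c(1+\bar u/\eta)/\eta$.

Choose an integer $L\ge4\max_eC_e$, and let $\delta^L\ge1/2$. If $u(F)\neq0$ and the next $L$ periods all end with $F$ with probability $\rho$, then $\rho L/2\le R(x)\le L/4$. So $\rho\le1/2$ at every such history, and the expected stay at $F$ is at most $2L$ periods. A play visits at most $n(n-1)/2$ nonempty graphs, so we can take $K=Ln(n-1)$.

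\noindent\textbf{Part (ii)}: Fix a pure MPE. We show by induction on $|F|$ that a period starting with graph $F$ ends with global free trade. Let $F\ne\emptyset$. Once the graph has become smaller than $F$, all later periods have global free trade whatever else happens in this one. Since bilateral FTAs pay, backward induction then shows that all remaining meetings of the period succeed.

Suppose that stage~2 starts with $F$ and that its first successful meeting is not its first meeting. Consider the meeting just before. All later meetings succeed if it succeeds. By the Markov property they also do if it fails, whichever country refuses. Both countries therefore strictly prefer success, and their sequential answers produce it. This is a contradiction. So stage~2 ends with $F$ or with $\emptyset$.

Hence, from any history in stage~1 with graph $F$, play consists of $T\in\{0,1,\dots,\infty\}$ periods at $F$, followed by global free trade. A loser gets zero if $T=0$, and less otherwise. Take $i$ and $j$ as in part (i), and suppose that the graph is still $F$ at $i$'s turn. If $j\in O$, country $i$ gets zero by joining. If $j$ is a loser, $i$ gets zero by proposing $\{i,j\}$, because $j$ rejects only if rejection also gives $T=0$. Therefore $T=0$. Q.E.D.

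\section{Proof of Lemma 3.2}

Winners and pivotal countries are understood at $F$. Call a state \emph{intact} if its graph contains $F$ and no pivotal country belongs to an open FTA, and \emph{broken} otherwise. The initial state is intact, and a broken state never becomes intact.

Every move which breaks an intact state needs the consent of a winner. A new FTA which breaks it contains a pivotal country or a pair of $F$, and every pair of $F$ contains a winner. If a non-winner joins open FTAs, the state stays intact, since that country is not pivotal and its neighbors in $F$, being pivotal, belong to no open FTA.

Define $\sigma^F$ as follows.
\begin{enumerate}[(a)]
\item In stage~1 every country passes. A responder rejects if and only if it is a winner and the proposal would break an intact state.
\item In stage~2, if the state is broken or the pair is not in $F$, both countries say yes.
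\item In stage~2, if the state is intact and the pair is in $F$, a winner says no. A non-winner says yes if and only if signing gives it at least as high a continuation payoff as not signing.
\end{enumerate}
The payoffs in (c) are well defined, because later meetings of type (c) fail whatever the non-winner says. The strategies are pure and Markov. If stage~2 starts from an intact state, the current and all later periods end with $F$. If it starts from a broken state, they end with $\emptyset$.

We check one-shot deviations. In stage~1 at a broken state, every action gives zero. At an intact state, country $k$ gets $u_k(F)/(1-\delta)$ if the state stays intact, and zero otherwise. A winner prefers the former, and its prescribed action secures it. A non-winner cannot break the state at its own turn, since a winner would reject its proposal. As a responder it weakly prefers a broken state, so accepting is optimal. Answers to proposals which keep the state intact do not affect payoffs.

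In case (b), a refusal changes neither the results of the other meetings nor the final graphs of later periods. It leaves the pair in the graph for one period, which hurts the deviator. In case (c), signing gives a winner $k$ at most $2\bar u$ more in the current period, where $\bar u$ bounds all $|u_k|$. It costs $\delta u_k(F)/(1-\delta)$ later, which is larger for $\delta$ close to one. The non-winner's answer is optimal by construction. Q.E.D.

\section{Proof of Theorem 4.1}

\noindent\textbf{Part (i)}: By Lemmas 2.2 and 3.1, it suffices to show that every reachable state with graph $F\ne\emptyset$ is vulnerable. At such a state $F\subseteq H$, and $B$ is an independent subset of $O$. Neighbors and degrees now refer to $F$. There is no exclusive majority for $F$ and $B$, since it would be one for $H$ and $B$. Suppose that the state is not vulnerable.

\vspace{1ex}
\noindent\textit{Step 1.} Let $U$ be the set of losers. No loser has a neighbor in $U\cup B$, so $U\cup B$ is independent. Extend it to a maximal independent set $I$, and let $A=N\setminus I$. By maximality every member of $A$ has a neighbor in $I$. Since $A\cap B=\emptyset$, it follows that $|A|\le n/2$.

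Every pair of $F$ meets $A$. Let $i$ have the largest degree $h\ge1$ among the members of $A$. Then
\begin{equation}\label{eq:edges}
|F|\le nh/2\qquad\text{and}\qquad u_i(F)\ge0 .
\end{equation}

\noindent\textit{Step 2.} Let $k$ have the largest degree $M$ in $F$. Every such country is a loser by Lemma~2.2(ii), so $h<M$ and $N_k\cap B=\emptyset$. Every member of $N_k$ has the neighbor $k\notin N_k$, and $N_k$ is not an exclusive majority. Therefore
\[
1\le h<M\le n/2 .
\]
In particular, $n\ge4$.

\vspace{1ex}
\noindent\textit{Step 3.} Let $\psi=\tau+\tau^2$. Every pair of $F$ has one member of degree at most $h$ and another of degree at most $M$. By \eqref{eq:edges},
\[
\sum_jg(n_j)=\sum_{jl\in F}\big[\psi(n_j)+\psi(n_l)\big]\le\frac{nh}2\big[\psi(h)+\psi(M)\big].
\]
Substituting this into \eqref{eq:u} and using $\tau\ge1$ yields
\[
\frac{u_i(F)}h+1\le\frac n2\big[\psi(M)-\psi(h)\big]+\frac{2h}D\tau(h)^2 .
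\]
Since $\eps M<1/(2n)$, we have $\tau(h)<\tau(M)<\theta$, where $\theta=2n/(2n-1)\le8/7$. By \eqref{eq:dtau}, $\psi(M)-\psi(h)<(M-h)\theta^2(1+2\theta)/n^2$. With $2/D<1/n$, this gives
\[
\frac{u_i(F)}h+1<\frac{\theta^2}n\Big[(M-h)\big(\theta+\tfrac12\big)+h\Big].
\]
The bracket is increasing in $M$ and decreasing in $h$. It is thus at most
\[
\Big(\frac n2-1\Big)\Big(\frac32+\frac1{2n-1}\Big)+1=\frac{3n}4-\frac12+\frac{n-2}{4n-2}<\frac{3n}4 .
\]
Hence $u_i(F)/h+1<\frac34\cdot\frac{64}{49}<1$, which contradicts \eqref{eq:edges}.

\vspace{1ex}
\noindent\textbf{Part (ii)}: For each $i\in A$ choose one pair $ij\in H$ with $j\notin A$, and let $F$ be the set of chosen pairs. Every member of $A$ has degree one in $F$, and $2|F|=2|A|\ge n+1$. By Lemma~2.2(iii), all members of $A$ are winners at $F$. A non-winner lies outside $A$, so its neighbors in $F$ lie in $A\subseteq N\setminus B$. Thus $F$ is locked, and Lemma~3.2 applies. Q.E.D.

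\section{Proof of Theorem 4.2}

If $|B|\ge n/2$, no subset of $N\setminus B$ is an exclusive majority. The proof of Theorem~4.1(i) uses only that $B$ is an independent subset of $O$, so it is valid when other open FTAs exist. This proves (i).

For (ii), let $A=N\setminus B$, and let $F$ consist of all pairs between $A$ and $B$. Members of $A$ have the smallest degree $|B|$, and $2|F|=2|A||B|\ge(n+1)|B|$. They are winners by Lemma~2.2(iii). Thus $F$ is locked, and Lemma~3.2 applies. Q.E.D.

\section{Proof of Theorem 4.3}

For each $i$, choose a maximal independent set $I$ of $H$ containing $i$. For each $j\notin I$ choose one pair of $H$ joining $j$ to $I$, taking $ij$ whenever $ij\in H$. Let $F_i$ be the set of chosen pairs. Since $|N\setminus I|>n/2$, the graph $F_i$ is locked given $O=\emptyset$, as in the proof of Theorem~4.1(ii). If $F_i=H$ for some $i$, Lemma~3.2 proves the theorem. Otherwise each $F_i$ is obtained from $H$ by removing pairs which do not contain $i$, and Lemma~2.2(i) gives
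\begin{equation}\label{eq:punish}
u_i(F_i)<u_i(H)\quad\text{for all }i .
\end{equation}

An \emph{initiative} is a proposal in stage~1, or a yes by the first country of a pair of $H$. Until an initiative occurs, nobody takes one, and both countries of every pair outside $H$ say yes. Immediately after a first initiative by $i$, play switches to $\sigma^{F_i}$. This is an SPE of the subgame, because the proof of Lemma~3.2 checks every history.

At the switch the state is intact for $F_i$. Under $\sigma^{F_i}$ it can be broken only by $i$'s pending initiative, and only if $i$ is a winner at $F_i$. In every later period, $i$ therefore receives at most $u_i(F_i)$. Without the initiative it receives $u_i(H)$. By \eqref{eq:punish}, the initiative is unprofitable for $\delta$ close to one. The only other one-shot deviation is a refusal in a pair outside $H$. It postpones that FTA by one period and has no other effect, so it is unprofitable. Q.E.D.

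\section{Proof of Theorem 4.4}

The tariff graph only shrinks, and the family of sets contained in an open FTA only grows. So the state changes finitely often. In an MPE it settles with probability one at a state which is left with probability zero in the course of a period. Let $F$ be its graph, and suppose that the set $S$ of losers has at least $n/2$ members.

If an open FTA contains $S$, Theorem~4.2(i) is contradicted. Otherwise a member of $S$ can propose $S$ as an open FTA. By the Markov property, a rejection returns play to the equilibrium path and gives each $k\in S$ the payoff $u_k(F)/(1-\delta)$. After acceptance, the proofs of Theorem~4.2(i) and Lemma~3.1(i) show that every country gets at least $-\bar u\sum_eC_e$, a bound independent of $\delta$. For $\delta$ close to one, all members of $S$ strictly prefer acceptance. By backward induction the proposal passes, and making it is a profitable deviation. Q.E.D.

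\section{Proof of Theorem 5.1}

Let $x_j=s(N_j)$, $\bar x=\sum_js_jx_j$ and $\gamma=2t/(2+\mu)$, so that $t=\gamma(1+\mu/2)$ and $\gamma<t<m$. Market clearing shows that the world price of good $j$ is below its free trade level $m/\mu$ by $q_j=\gamma x_j$.

Per unit of weight $s_is_j$, a fall $z$ in the domestic price raises the surplus from the demand $a-p$ and the supply $p$ by $mz+z^2$. For a neighbor, $z=q_j-t$ and revenue is $t(m+2z)$, for a total of $mq_j+q_j^2-t^2$. The surplus from the exporter's additional supply $s_j\mu p$ changes by $s_j(-mq_j+\mu q_j^2/2)$. Hence
\begin{equation}\label{eq:size}
\frac{u_i}{s_i}=m\gamma(\bar x-x_i)+\gamma^2\Big(\sum_js_jx_j^2+\frac\mu2x_i^2\Big)-t^2x_i .
\end{equation}

\noindent\textbf{Part (i)}: Suppose that a reachable state with graph $F\ne\emptyset$ is not vulnerable. Let $U$ be the set of losers and $A=N\setminus(U\cup B)$. Every pair of $F$ meets $A$, and $s(A)\le1/2$. Choose $i\in A$ with the largest $x_i$, which is positive. Then
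\[
\sum_js_jx_j^2\le\bar x=2\sum_{jl\in F}s_js_l\le2\sum_{j\in A}s_jx_j\le x_i .
\]
By \eqref{eq:size}, $u_i/s_i\le[\gamma^2(1+\mu/2)-t^2]x_i=t(\gamma-t)x_i<0$. This contradicts $i\notin U$. So every reachable state with $F\neq\emptyset$ is vulnerable, and Lemma~3.1(i) applies.

\noindent\textbf{Part (ii)}: Removing $ij$ lowers $x_i$ by $s_j$, $x_j$ by $s_i$, and $\bar x$ by $2s_is_j$. It lowers $x_i^2$ by at most $2s_j$, and $x_j^2$ by at most $2s_i$. Since $t^2\ge\gamma^2(1+\mu)$ and $s_i\le1/3$, it raises \eqref{eq:size} by at least
\[
s_j\big[m\gamma(1-2s_i)+t^2-\gamma^2(4s_i+\mu)\big]\ge s_j\gamma(m-\gamma)/3>0 .
\]
Thus bilateral FTAs pay. Let $\beta=s(B)$, and let $F$ consist of all pairs between $B$ and $N\setminus B$. Then $\bar x=2\beta(1-\beta)$, and $x_i=\beta$ for $i\notin B$. For such $i$,
\[
u_i(F)/s_i>\beta\big[m\gamma(1-2\beta)-t^2\big]\ge0
\]
by the assumption on $s(B)$. Thus $F$ is locked, and Lemma~3.2 applies. Q.E.D.

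\section{Proof of Lemma 5.1}

For the economy of Section~2, the lemma follows from Lemma~2.2(i) and (ii). Consider one good in a separable economy, with free trade price $p^*$ and world output $Q^*>0$. By the first-order conditions, optimal consumption is decreasing and optimal output is increasing in price, strictly so where they are positive.

\noindent\textbf{Part (i)}: Let $i$ be a hub. Suppose that $p_i>p^*$. Since $i$ levies no tariff, \eqref{eq:arb} gives $\pi_j>p^*$ for all $j$, so world output exceeds $Q^*$. Every country with positive consumption pays some $\pi_j+t_{kj}>p^*$, so world consumption is at most $Q^*$. This is impossible.

Suppose next that $\pi_i<p^*$. Since $i$ faces no tariff, $p_k<p^*$ for all $k$, so world consumption exceeds $Q^*$. Every country with positive output receives some $p_k-t_{kj}<p^*$, so world output is at most $Q^*$. This is also impossible.

Hence $p_i\le p^*\le\pi_i$. For every good, the hub's consumer surplus and producer surplus are both at least their free trade levels.

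\noindent\textbf{Part (ii)}: World welfare is total utility minus total cost. By strict concavity, it is uniquely maximized by the free trade levels of consumption and output. If these levels obtain, the first-order conditions give $p_k=\pi_j=p^*$ whenever $k$ buys from $j$. Then no tariff is collected, and every country has its free trade welfare. Otherwise $\sum_iu_i<0$. Q.E.D.

\section{Proof of Theorem 5.2}

\noindent\textbf{Part (i)}: At its first turn, country $i$ can join every open FTA to which it does not yet belong. It is then a hub in every period, whatever the others do. By Lemma~5.1(i), its expected payoff in a Nash equilibrium is nonnegative. By Lemma~5.1(ii), the sum of expected payoffs would be negative if $u(H)\ne0$ with positive probability in some period.

\noindent\textbf{Part (ii)}: At every reachable state, a country outside $O$ has no FTA and is a loser. Take such a state with $u(F)\neq0$. If $O=\emptyset$, any two countries are neighboring losers. If $\emptyset\ne O\ne N$, a country outside $O$ is a loser with a neighbor in $O$. If $O=N$, Lemma~5.1 shows that there is a loser and that it is not a hub, so it has a neighbor in $O$. The state is vulnerable in each case, and Lemma~3.1(i) applies. Q.E.D.

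\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aghion, P., Antr\`as, P., and Helpman, E. (2007). Negotiating free trade. \emph{Journal of International Economics}, 73:1--30.
\item Baldwin, R. (1995). A domino theory of regionalism. In Baldwin, R., Haaparanta, P., and Kiander, J., editors, \emph{Expanding Membership of the European Union}. Cambridge University Press.
\item Bergsten, C. F. (1997). Open regionalism. \emph{The World Economy}, 20:545--565.
\item Bhagwati, J. (1993). Regionalism and multilateralism: An overview. In de Melo, J. and Panagariya, A., editors, \emph{New Dimensions in Regional Integration}. Cambridge University Press.
\item Dutta, B., Ghosal, S., and Ray, D. (2005). Farsighted network formation. \emph{Journal of Economic Theory}, 122:143--164.
\item Furusawa, T. and Konishi, H. (2007). Free trade networks. \emph{Journal of International Economics}, 72:310--335.
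\item Goyal, S. and Joshi, S. (2006). Bilateralism and free trade. \emph{International Economic Review}, 47:749--778.
\item Heitzig, J. (2026). Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements. arXiv:2608.17766.
\item Lake, J. (2017). Free trade agreements as dynamic farsighted networks. \emph{Economic Inquiry}, 55:31--50.
\item Missios, P., Saggi, K., and Yildiz, H. M. (2016). External trade diversion, exclusion incentives and the nature of preferential trade agreements. \emph{Journal of International Economics}, 99:105--119.
\item Mukunoki, H. and Tachi, K. (2006). Multilateralism and hub-and-spoke bilateralism. \emph{Review of International Economics}, 14:658--674.
\item Okada, A. and Shirata, Y. (2021). The formation of global free trade agreement. arXiv:2103.16118.
\item Ore, O. (1962). \emph{Theory of Graphs}. American Mathematical Society.
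\item Osborne, M. J. and Rubinstein, A. (1990). \emph{Bargaining and Markets}. Academic Press.
\item Seidmann, D. J. (2009). Preferential trading arrangements as strategic positioning. \emph{Journal of International Economics}, 79:143--159.
\item Song, Y. and van der Schaar, M. (2015). Dynamic network formation with foresighted agents. arXiv:1509.00126.
\item Wonnacott, R. J. (1996). Trade and investment in a hub-and-spoke system versus a free trade area. \emph{The World Economy}, 19:237--252.
\item Yi, S.-S. (1996). Endogenous formation of customs unions under imperfect competition: Open regionalism is good. \emph{Journal of International Economics}, 41:153--177.
\item Zhang, J., Xue, L., and Zu, L. (2013). Farsighted free trade networks. \emph{International Journal of Game Theory}, 42:375--398.
\end{list}

\end{document}
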